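\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\Lb}{\overline{\mathcal{L}}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Rh}{\widehat{R}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sI}{\mathsf{I}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
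\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\title{Operator stability: Hanson--Wright bounds for the Leave-one-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celisse and Guedj bounded the $L^q$ distance between the Leave-one-Out estimator and the prediction error by a sampling term plus $\sqrt{qn}\,\St_q$, where $\St_q$ is the $L^q$ stability of the algorithm. Recent methods lower this to $q\,\St_q$, which is optimal as a function of $\St_q$ alone. We prove the bound $\sqrt q\,\St_q+q\,\Op_q$, up to a numerical constant. Here $\Op_q\le4\St_q$ measures the operator norm of a signed random matrix of interactions between observations. Deviations are therefore sub-Gaussian up to the effective rank of this matrix, as they are for quadratic forms. The result requires no boundedness, contains no logarithm, and is sharp for every effective rank. We apply it to Ridge regression.
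\end{abstract}

\section{Introduction}

The Leave-one-Out (LoO) estimates the prediction error of a learning algorithm by an average of $n$ costs computed on nearly identical training sets. These costs are dependent. Since \citet{DW79} and \citet{BE02}, their dependence has been controlled through stability, that is, the effect of one training point on the cost.

\citet{CG16} introduced the $L^q$ stability $\St_q$, a distribution-dependent relaxation of uniform stability. Their Theorem~2 bounds the $L^q$ norm of the LoO error by a quantity of order
\begin{equation}\label{eq.CG}
\sqrt{q/n}\;\sigma_q+\sqrt{qn}\;\St_q ,
\end{equation}
where $\sigma_q$ measures the spread of the cost; see also \citet{AS19}. Building on \citet{FV19} and \citet{BKZ20}, \citet{YL23} obtained a stability term of order $q\,\St_q\log n$. For $\gamma$-uniformly stable algorithms, \citet{NN26a,NN26b} removed the logarithm and reached $q\gamma$. An operator estimate from their second paper, combined with H\"older's inequality, also yields $q\,\St_q$, so we take this as the bound to beat. Its Gaussian counterpart is due to \citet{CCLZ26}.

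The factor $q$ is necessary in the worst case \citep{BKZ20}, even for bounded costs \citep{D26,NN26b}. Quadratic forms suggest that this is not the whole picture. By the inequality of \citet{HW71}, the factor $q$ multiplies only their operator norm, while their Frobenius norm is multiplied by $\sqrt q$. Extensions cover $U$-statistics \citep{GLZ00} and functions with controlled higher derivatives \citep{AW15}. For the LoO, however, the second derivatives already involve the joint effect of two \emph{training} points, on which stability gives too little information.

\paragraph{Contributions.}
We prove a Hanson--Wright inequality for the LoO of an arbitrary symmetric algorithm, using only the effect of one training point on one test point. It replaces \eqref{eq.CG} by
\[
\sqrt{q/n}\;\sigma_q+\sqrt q\;\St_q+q\,\Op_q ,
\]
where the \emph{operator stability} $\Op_q$ is at most $4\St_q$ (Theorem~\ref{thm.main}). Up to a constant, the stability terms are never larger than $q\,\St_q$, and they are smaller by the factor $\min(\sqrt q,\St_q/\Op_q)$. They bound the distance between the LoO error and an explicit i.i.d.\ average, and both are necessary (Proposition~\ref{prop.lower}). The operator norm is evaluated at the random sample and takes signs into account. No deterministic envelope is involved.

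Section~\ref{sec.stab} defines operator stability and evaluates it on two examples. Section~\ref{sec.moments} contains the moment bound, and Section~\ref{sec.pac} the resulting exponential bounds. Open questions are in Section~\ref{sec.persp}, and the results we quote are in Appendix~\ref{sec.app}.

\section{Measuring the stability of an algorithm}\label{sec.stab}

\subsection{Setting and notation}

Let $n\ge3$ and let $\D=(Z_1,\dots,Z_n)$ be i.i.d., with $Z_i=(X_i,Y_i)\sim P$. We write $\D'$ for an independent copy of $\D$. The sample $\tau_i\D$ is obtained by deleting $Z_i$, the sample $\D^i$ by replacing $Z_i$ with $Z_i'$, and $\D^{ij}$ by replacing both $Z_i$ and $Z_j$.

Fix a symmetric algorithm $\A$ and a nonnegative cost $c$. For a sample $S$ and a point $z=(x,y)$, abbreviate $c(\A(S,x),y)$ to $c(S,z)$. These costs are assumed integrable. With $Z\sim P$ independent of $\D$, put $\LP(S)=\E_Z\,c(S,Z)$ and $\bar c(z)=\E\,c(\tau_1\D,z)$, and
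\[
\Rh=\frac1n\sum_ic(\tau_i\D,Z_i),\qquad
\Lb=\frac1n\sum_i\LP(\tau_i\D),\qquad
\xi_n=\frac1n\sum_i\big(\bar c(Z_i)-\E\,\bar c(Z)\big).
\]
Thus $\Rh$ is the LoO estimator of the prediction error $\LP(\D)$. The quantities in \eqref{eq.CG} are
\[
\St_q(n)=\norm{c(\D,Z)-c(\tau_1\D,Z)}_q,\qquad
\sigma_q=\norm{c(\tau_1\D,Z_1)-c(\tau_1\D,Z_1')}_q .
\]

Double bars denote $L^q$ norms, and $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices). For an $n\times n$ matrix $H$ with columns $H_j$, we also use the operator norm $|H|_\op$ and
\[
|H|_\col=\Big(n\sum_j|H_j|^4\Big)^{1/4}\ \ge\ |H|.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to numerical constants, which may change from line to line.

\subsection{Operator stability}

\begin{defn}
The \emph{interaction matrix} $H$ has zero diagonal and, for $i\ne j$,
\[
H_{ij}=\frac1n\Big[c(\tau_i\D,Z_i)-c(\tau_i\D^j,Z_i)-c(\tau_i\D,Z_i')+c(\tau_i\D^j,Z_i')\Big].
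\]
The \emph{operator stability} is $\Op_q=\norm{\,|H|_\op}_q$. The \emph{column stability} is $\Co_q=\norm{\,|H|_\col}_q$.
\end{defn}

Compare each of the four costs with that of the rule trained without observations $i$ and $j$. This gives $\norm{H_{ij}}_q\le4\St_q(n-1)/n$. By Minkowski's inequality,
\begin{equation}\label{eq.compare}
\Op_q\le4\St_q(n-1)\quad(q\ge2),\qquad \Co_q\le4\St_q(n-1)\quad(q\ge4).
\end{equation}

\subsection{Two instances}

\paragraph{A kernel rule.}
Let $d$ be a power of two, and let $K$ be a symmetric $d\times d$ Hadamard matrix, so that $K_{kl}=\pm1$ and $K^2=dI$. Let $X$ be uniform on the $2d$ signed coordinate vectors of $\R^d$. Take $Y=0$, $c(y,y')=|y-y'|$, and $\A(S,x)=\gamma\,(n+\sum_{X_j\in S}x^TKX_j)$ for some $\gamma>0$.

\begin{prop}\label{prop.lower}
For all $d$ and $q\ge2$, this rule has $\xi_n=0$ and $\St_q(n)=\St_q(n-1)=\gamma$. Moreover,
\[
\limsup_{n\to\infty}\Op_q\le\frac{2\gamma}{\sqrt d},\qquad
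\liminf_{n\to\infty}\norm{\Rh-\LP(\D)}_q\ge\frac\gamma C\Big(\sqrt q+\frac q{\sqrt d}\Big).
\]
\end{prop}

\begin{proof}
The predictions are nonnegative, $\bar c=\LP=\gamma n$, and deleting a point changes the cost by exactly $\gamma$. With $V_i=X_i-X_i'$ we have $H_{ij}=\gamma V_i^TKV_j/n$ for $i\neq j$. Hence
$|H|_\op\le\gamma\sqrt d\,|n^{-1}\sum_iV_iV_i^T|_\op+4\gamma/n$,
and the right side converges boundedly to $2\gamma/\sqrt d$.

By the central limit theorem, $\Rh-\LP(\D)=\frac\gamma n\sum_{i\ne j}X_i^TKX_j$ converges in law to $\gamma d^{-1/2}\sum_{l\le d}\pm(g_l^2-1)$, with independent standard Gaussians $g_l$. The $L^q$ norm of this limit is of order $\gamma(\sqrt q+q/\sqrt d)$ \citep{L99}. Fatou's lemma concludes.
\end{proof}

All these rules have the same uniform and $L^q$ stability. The effective rank $d$ shows only in the signs of the changes in cost.

\paragraph{Ridge regression.}
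Let $c$ be the squared error and assume $|X|\le B_X$. The Ridge estimator $\A_\lambda(S)$ minimises $|S|^{-1}\sum_{(x,y)\in S}(y-x^T\beta)^2+\lambda|\beta|^2$. Put $r=B_X^2/\lambda$ and $\theta=r/(n-1)$. For any sample $S$, define
\[
M_S=\sum_Sxx^T+(n-1)\lambda I,\qquad b_S=M_S^{-1}\sum_Sxy,\qquad e_S(z)=y-x^Tb_S .
\]
Then $b_S=\A_\lambda(S)$ when $|S|=n-1$. We drop the subscript when $S=\D$. Let $\rho$ be the maximum of $|y|+|x^Tb|$ over the points of $\D$ and $\D'$, and let $\omega\ge1$ be the least number such that $\sum_k(X_kX_k^T+X_k'X_k'^T)\preceq\omega M$.

\begin{thm}\label{thm.ridge}
If $\theta\le1$, then $|H|_\op\le C\omega\rho^2/n$ and $|H|_\col\le C\sqrt{\omega r}\,\rho^2/n$.
\end{thm}

\begin{proof}
If $S'$ is obtained from $S$ by adding ($+$) and deleting ($-$) points $z$, the normal equations give
\begin{equation}\label{eq.update}
b_{S'}-b_S=M_{S'}^{-1}\sum\pm x\,e_S(z)=M_S^{-1}\sum\pm x\,e_{S'}(z).
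\end{equation}
Since $|x^TM_S^{-1}x'|\le\theta$ for every $S$, all the residuals below are at most $4\rho$ in absolute value.

Call a vector \emph{of type $i$} if it is a combination of $X_i$ and $X_i'$ with coefficients $O(1)$. For $S\in\{\tau_i\D,\D^i\}$ and $x\in\{X_i,X_i'\}$, the resolvent identity gives $M_S^{-1}x=M^{-1}u$, where $u=x-(M_S-M)M_S^{-1}x$ is of type $i$. Let $h_{ij}$ be the maximum of $|x^TM^{-1}x'|$ over $x\in\{X_i,X_i'\}$ and $x'\in\{X_j,X_j'\}$. The definition of $\omega$ implies $\sum_ih_{ij}^2\le2\theta\omega$.

Fix $i\ne j$ and $z\in\{Z_i,Z_i'\}$, and let $S=\tau_i\D$ and $S'=\tau_i\D^j$. By \eqref{eq.update},
\[
\delta:=e_S(z)-e_{S'}(z)=u^TM^{-1}\big(X_j'e_{S'}(Z_j')-X_je_{S'}(Z_j)\big)=O(\rho h_{ij}),
\]
with $u$ of type $i$ and independent of $j$. The same formula, applied to $\D^j$ and $S'$, shows that $e_{S'}-e_{\D^j}=O(\rho h_{ij})$ at $Z_j$ and $Z_j'$. Hence $\delta=u^TM^{-1}v_j+O(\rho h_{ij}^2)$, where $v_j=X_j'e_{\D^j}(Z_j')-X_je_{\D^j}(Z_j)$. Now $e_S(z)^2-e_{S'}(z)^2=2e_S(z)\delta-\delta^2$. Subtracting the results for the two values of $z$ gives
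\[
nH_{ij}=\rho^2\big(U_i^TM^{-1}V_j+O(h_{ij}^2)\big),
\]
where $U_i$ and $V_j$ are of types $i$ and $j$, and each depends on its own index only.

The matrix $(U_i^TM^{-1}V_j)$ has operator norm $O(\omega)$, and deleting its diagonal at most doubles this. The remainder has absolute row and column sums $O(\omega)$. This proves the first bound. The second follows from $n|H_{ij}|\le C\rho^2h_{ij}$ and $|H|_\col\le\sqrt n\max_j|H_j|$.
\end{proof}

\section{Moment generalisation bounds from operator stability}\label{sec.moments}

Our main result is the following.

\begin{thm}\label{thm.main}
For every symmetric algorithm, every $n\ge3$ and every $q\ge2$,
\begin{equation}\label{eq.main}
\norm{\Rh-\Lb-\xi_n}_q\le C\big(\sqrt q\,\St_q(n-1)+q\,\Op_q\big).
\end{equation}
Consequently,
\begin{equation}\label{eq.main2}
\norm{\Rh-\LP(\D)}_q\le C\Big(\sqrt{\frac qn}\,\sigma_q+\sqrt q\,\St_q(n-1)+\min(q,n)\,\Op_q\Big)+\St_q(n).
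\end{equation}
For $q\ge8$, both bounds hold with $\Co_q$ in place of $\St_q(n-1)$.
\end{thm}

Since $\min(q,n)\le\sqrt{qn}$, inequalities \eqref{eq.compare} and \eqref{eq.main2} recover \eqref{eq.CG} for all $q$ and $n$. They also recover the bound $q\,\St_q$. Proposition~\ref{prop.lower} shows that, for every $q$ and $d$, the bound \eqref{eq.main} is attained up to a constant when $n$ is large. In that example the earlier bounds give at best $q\gamma$, whatever the value of $d$.

The theorem rests on an inequality for general product spaces. We write $\E_i$ for integration over the $i$th coordinate. For an $n\times n$ matrix $H$, set
\[
[H]_q=\sqrt q\,|H|_\col+q\,|H|_\op\quad(q\ge8),\qquad
[H]_q=n^{1-2/q}\Big(\sum_{i,j}|H_{ij}|^q\Big)^{1/q}\quad(2\le q<8).
\]

\begin{prop}\label{prop.product}
Let $Z_1,\dots,Z_n$ be independent, and let $g_1,\dots,g_n$ be integrable functions of $\D$ with $\E_ig_i=0$. Let $H(g)$ have zero diagonal and off-diagonal entries $g_i(\D)-g_i(\D^i)-g_i(\D^j)+g_i(\D^{ij})$. Then, for $q\ge2$,
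\[
\Big\Vert\sum_i\big(g_i-\E[g_i\mid Z_i]\big)\Big\Vert_q\le C\norm{[H(g)]_q}_q .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Take $g_i=[c(\tau_i\D,Z_i)-\LP(\tau_i\D)]/n$. Then $H(g)=H$, and the sum in Proposition~\ref{prop.product} equals $\Rh-\Lb-\xi_n$. This gives the bound with $\Co_q$. It also gives \eqref{eq.main}, by \eqref{eq.compare} and the bound on $\norm{H_{ij}}_q$.

Next, $\norm{\Lb-\LP(\D)}_q\le\St_q(n)$ by Jensen's inequality. Symmetrisation and Khintchine's inequality give
\[
\norm{\xi_n}_q\le\sqrt{q/n}\,\norm{\bar c(Z_1)-\bar c(Z_1')}_q\le\sqrt{q/n}\,\sigma_q.
\]
This proves \eqref{eq.main2} for $q\le n$. For $q>n$, use $\Vert\Rh-\Lb\Vert_q\le\sigma_q$.
\end{proof}

We prove Proposition~\ref{prop.product} first for random signs, and then in general.

\subsection{The inequality on the discrete cube}

Let $\eps$ be uniform on $\{-1,1\}^n$. For a function $F$ with values in a Euclidean space, define $\partial_jF$ by $F=\E_jF+\eps_j\partial_jF$, and put $|\partial F|^2=\sum_j|\partial_jF|^2$. Let $N=\sum_j\eps_j\partial_j$ and let $T_s=e^{-sN}$ be the associated Markov semigroup. We have
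\begin{equation}\label{eq.basic}
\partial_jT_s=e^{-s}T_s\partial_j,\qquad N|F|^2=2F\cdot NF-2|\partial F|^2 .
\end{equation}

\begin{prop}\label{prop.cube}
Let $a:\{-1,1\}^n\to\R^n$ satisfy $\E a=0$, and suppose that its $i$th component does not depend on $\eps_i$, for each $i$. Let $A$ be the matrix with columns $\partial_ja$, and let $G=\eps\cdot a$. Then $\norm G_q\le C\norm{[A]_q}_q$ for all $q\ge2$.
\end{prop}

The proof is a weighted Littlewood--Paley argument, using the semigroup calculus of \citet{S70} and \citet{BGL14}. We bound $G$ by a square function of $a$. A discrete analogue of the classical stress--energy identity expresses this square function through $|A|^2$ and the matrix $A^TA$. Increments of $A^TA$ are bounded by $|A|_\op$ times increments of $A$, and these are controlled by the square function itself.

\paragraph{The weight.}
Until the end of Lemma~\ref{lem.square}, let $q\ge8$ and $p=q/(q-2)\le4/3$. Put
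\[
D=|A|_\op+\frac{|A|_\col+|a|}{\sqrt q},\qquad D_*=\sup_{t\ge0}\,(T_tD^4)^{1/4}.
\]
Fix any positive function $\Lambda\ge D_*$, and define
\[
w_s=T_s\Lambda^{q-2},\qquad \ell_s=w_s^{p-1},\qquad K=\E\Lambda^q,\qquad \av F_s=\E[w_sF].
\]
Jensen's inequality gives
\begin{equation}\label{eq.ell}
T_tD^4\le T_s\Lambda^4\le\ell_s^2\quad\text{for }t\ge s,\qquad \av{\ell_s}_s\le K .
\end{equation}
Consider the probability measure proportional to $w_s$. Under this measure, $m_j=\partial_jw_s/\E_jw_s\in(-1,1)$ is the conditional mean of $\eps_j$ given the other coordinates. For $j\ne k$, let $\Gamma_{jk}$ be the conditional covariance of $\eps_j$ and $\eps_k$ given the other $n-2$ coordinates, and let $\Gamma_{jj}=0$. Inside $\av\cdot_s$, the quantities $\ell,m,\Gamma$ are always taken at time $s$. Finally, set
\[
s_0=\frac qn,\qquad \zeta_s=\frac{q^2}{ns^2},\qquad
\sI(s)=\av{\ell\,\big(|m|^2+s|\Gamma|^2+\zeta_s\big)}_s .
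\]

\begin{lem}\label{lem.info}
We have $\int_0^\infty\av{\ell|m|^2}_s\,ds\le CqK$ and $\int_{s_0}^\infty\sI(s)\,ds\le CqK$.
\end{lem}

\begin{proof}
If $\dot z_s=-Nz_s$ and $\Phi$ is smooth, then
\begin{equation}\label{eq.diss}
-\frac d{ds}\E\Phi(z_s)=\sum_j\E\,\frac12\int_{-1}^1\frac{d^2}{dx^2}\Phi(\E_jz_s+x\,\partial_jz_s)\,dx .
\end{equation}
Let $J(s)=\sum_k\E[(\E_kw_s)^pm_k^2]$. Take $z_s=w_s$ and $\Phi(v)=v^p$ in \eqref{eq.diss}. Jensen's inequality in $x$ gives $-\frac d{ds}\E w_s^p\ge p(p-1)J$. Thus $\int_0^\infty J\le qK$. Since $w_s\le2\E_kw_s$, the first claim follows.

Now take $z_s=(\E_kw_s,e^s\partial_kw_s)$ and $\Phi(v,g)=v^{p-2}g^2$, so that $\E\Phi(z_s)$ sums over $k$ to $e^{2s}J$. Write $\alpha=2-p\in[2/3,1)$ and $\mu=g/v$. Along an affine path,
\[
\Phi''=v^{p-2}\big[2(g'-\alpha\mu v')^2+\alpha(1-\alpha)\mu^2v'^2\big]
\ge v^{p-2}(g'-\mu v')^2=v^{p-4}(g'v-gv')^2,
\]
because $\alpha\ge2(1-\alpha)$. On the path of index $j\ne k$ in \eqref{eq.diss}, the quantity $g'v-gv'$ is constant and equals $e^s(\E_j\E_kw_s)^2\Gamma_{jk}$. Using Jensen's inequality in $x$ again, we obtain
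\[
-J'\ge\sum_{j\ne k}\E\big[(\E_j\E_kw_s)^p\Gamma_{jk}^2\big]\ge4^{-p}\av{\ell|\Gamma|^2}_s .
\]
To finish, note that $\int_0^\infty s(-J')\,ds=\int_0^\infty J$ and $\int_{s_0}^\infty\zeta_s\,ds=q$.
\end{proof}

\begin{lem}\label{lem.ibp}
(i) Let $\chi(x)=x$ or $\chi(x)=x^2$. If $U_{jk}$ depends on neither $\eps_j$ nor $\eps_k$, then
\[
\Big|\sum_{j\ne k}\av{(\eps_j-m_j)\chi(m_k)U_{jk}}_s\Big|\le2\av{|\Gamma|\,|U|}_s .
\]
(ii) If $\dot F_s=NF_s-\sum_j\eps_jh_j-g$, where $h_j$ does not depend on $\eps_j$, then
\[
-\frac d{ds}\av{|F_s|^2}_s\le\Big\langle\frac12\sum_j|h_j|^2+2F_s\cdot\Big(\sum_jm_jh_j+g\Big)\Big\rangle_s .
\]
\end{lem}

\begin{proof}
Conditioning on the coordinates other than $j$ gives
\begin{equation}\label{eq.ibp}
\av{(\eps_j-m_j)F}_s=\av{(1-m_j^2)\partial_jF}_s .
\end{equation}
For (i), condition under the weighted measure on the coordinates other than $j$ and $k$. Let $v$ be the conditional variance of $\eps_j$. The conditional mean of $1-m_j^2$ is at most $v$. Also $\Gamma_{jk}=v\,\partial_jm_k$ and $|\partial_j\chi(m_k)|\le2|\partial_jm_k|$. Apply \eqref{eq.ibp} and the Cauchy--Schwarz inequality.

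For (ii), by \eqref{eq.basic} the left side equals $\langle-2|\partial F_s|^2+2F_s\cdot(\sum_j\eps_jh_j+g)\rangle_s$. By \eqref{eq.ibp}, replacing $\eps_j$ with $m_j$ costs at most $\av{2|\partial_jF_s||h_j|}_s\le\av{2|\partial_jF_s|^2+|h_j|^2/2}_s$.
\end{proof}

\paragraph{Errors due to discreteness.}
Write $a_t=T_ta$, and let $A_t=e^{-t}T_tA$ be the matrix with columns $\partial_ja_t$. At time $t$, put
\[
\alpha_{jk}=\E_k\partial_ja_t,\qquad\beta_{jk}=\beta_{kj}=\partial_j\partial_ka_t,\qquad
\Psi_{jk}=\partial_ja_t\cdot\beta_{jk},\qquad\Theta_{jk}=|\beta_{jk}|^2 .
\]
Thus $\partial_ja_t=\alpha_{jk}+\eps_k\beta_{jk}$ and $\beta_{jj}=0$. Apply Lemma~\ref{lem.poincare} to $Av$, for a fixed $v\in\R^n$, and to $\partial_ja$. This gives
\begin{equation}\label{eq.smooth}
\sum_j\Big|\sum_kv_k\beta_{jk}\Big|^2\le\frac{|v|^2\,T_tD^2}{2t},\qquad
\sum_k|\beta_{jk}|^2\le\frac{T_t|\partial_ja|^2}{2t},\qquad
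\sum_k|\beta_{jk}|^4\le\frac{T_t|\partial_ja|^4}{2t}.
\end{equation}
Call a matrix-valued function $U$ \emph{small at time $s$} if, at every point,
\[
|U|\le C\ell_s\sqrt{s\zeta_s}\qquad\text{and}\qquad|u^TUv|\le C\ell_s(|m|^2+\zeta_s)
\quad\text{whenever }|u_j|,|v_j|\le|m_j|\text{ for all }j .
\]

\begin{lem}\label{lem.small}
Let $U_t$ be $\Psi$, $\Psi^T$ or $\Theta$ at time $t$, with rows and columns multiplied by signs that may depend on the point. Then $U_s$ and $T_sU_{2s}$ are small at time $s$. Moreover, at time $s$, $\sum_{j,k}m_j^2\Theta_{jk}\le\ell_s(|m|^2+\zeta_s)$.
\end{lem}

\begin{proof}
Let $\kappa=\sum_j|\partial_ja|^4$, so that $\kappa\le q^2D^4/n$. By \eqref{eq.smooth} and Jensen's inequality, $|U_t|^2\le T_t\kappa/(2t)$. The Frobenius bound follows from \eqref{eq.ell}.

Next, freeze the vectors $m,u,v$. By Cauchy--Schwarz, the symmetry of $\Theta$ and \eqref{eq.smooth}, at every point of the cube,
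\[
|u^T\Psi v|\le\Big(\sum_jm_j^2\,T_t|\partial_ja|^2\Big)^{1/2}\Big(\frac{|m|^2T_tD^2}{2t}\Big)^{1/2},\qquad
|u^T\Theta v|\le\sum_{j,k}m_j^2\Theta_{jk}\le\frac1{2t}\sum_jm_j^2\,T_t|\partial_ja|^2 .
\]
Signs can be absorbed into $u$ and $v$. So each remaining quantity in the lemma is at most
\[
|m|^2\,T_{t'}D^2+\frac1s\sum_jm_j^2\,T_{t'}|\partial_ja|^2,\qquad t'\in\{s,3s\}.
\]
The first term is at most $\ell_s|m|^2$. Since $|m_j|\le1$, the second is at most $|m|(T_{t'}\kappa)^{1/2}/s\le\ell_s|m|\sqrt{\zeta_s}$. Only the second term is needed for the last claim.
\end{proof}

\paragraph{The square function.}
The next lemma is the main step.

\begin{lem}\label{lem.square}
We have $\int_0^\infty\av{|Na_s|^2}_s\,ds\le CqK$.
\end{lem}

\begin{proof}
Let $B_s$ be the matrix with entries $\alpha_{jk}\cdot\alpha_{kj}$ at time $s$. Define the functions of $s$
\begin{gather*}
\sQ=\av{|Na_s|^2}_s,\qquad \sE=\av{|A_s|^2}_s,\qquad \sX=\av{|\partial A_s|^2}_s=\sum_{j\ne k}\av{\Theta_{jk}}_s,\\
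\sY=\sum_{j\ne k}\av{\eps_k\,\alpha_{jk}\cdot\beta_{jk}}_s,\qquad
\sW=\sum_{j\ne k}\av{\eps_j\eps_k(B_s)_{jk}}_s .
\end{gather*}
They all decay exponentially. By \eqref{eq.ell}, $|A_s|_\op^2\le\ell_s$ and $|A_s|^2\le e^{-2s}q\ell_s$, so $\sE(s)\le e^{-2s}qK$. Also $Na_s=A_s\eps$, so $\sQ\le nK$ and $\int_0^{s_0}\sQ\le qK$. In the rest of the proof, integrals without limits are over $[s_0,\infty)$.

\emph{Step 1: an identity.}
Expanding $|\sum_j\eps_j\partial_ja_s|^2$ gives
\begin{equation}\label{eq.Q}
\sQ=\sE+\sW+2\sY+\sX .
\end{equation}
We have $\av{N|A_s|^2}_s=2\sY$ and $\dot A_s=-(N+1)A_s$. So \eqref{eq.basic} gives $\sE'=-2(\sE+2\sY+\sX)$, and therefore
\begin{equation}\label{eq.stress}
\int\sQ=\frac12\sE(s_0)+\int\sW .
\end{equation}

\emph{Step 2: $\sQ$ controls $\sX$.}
Inside $\av\cdot_s$, we may exchange $\eps_k$ and $m_k$ when the remaining factor does not depend on $\eps_k$. For $j\ne k$, this gives
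\[
\av{m_k\eps_j\,\partial_ka_s\cdot\partial_ja_s}_s
=\av{\eps_k\eps_j\,\partial_ka_s\cdot\alpha_{jk}}_s+\av{m_k^2\eps_j\,\partial_ka_s\cdot\beta_{jk}}_s .
\]
Substitute $\partial_ka_s=\alpha_{kj}+\eps_j\beta_{jk}$, sum, and add the terms $j=k$:
\[
\av{A_sm\cdot Na_s}_s=\sW+\sY+\sum_k\av{m_k^2|\partial_ka_s|^2}_s+\sum_{j\ne k}\av{m_k^2\Theta_{jk}}_s
+\sum_{j\ne k}\av{\eps_jm_k^2\,\alpha_{kj}\cdot\beta_{jk}}_s .
\]
The first sum is at most $\sI$. So is the second, by Lemma~\ref{lem.small}. In the third, the entry $\alpha_{kj}\cdot\beta_{jk}=\Psi_{kj}-\eps_j\Theta_{jk}$ depends on neither $\eps_j$ nor $\eps_k$, and these entries form a small matrix. By Lemma~\ref{lem.ibp}(i), that sum is $O(\sI)$.

The left side has absolute value at most $\sQ+\sI$. Hence $|\sW+\sY|\le\sQ+C\sI$, and \eqref{eq.Q} gives $\sX\le3\sQ+\sW+C\sI$. By \eqref{eq.stress}, $\int\sW\le\int\sQ$. Lemma~\ref{lem.info} now yields
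\begin{equation}\label{eq.X}
\int\sX\le4\int\sQ+CqK .
\end{equation}

\emph{Step 3: $\sX$ controls the increments of $A_s$.}
At a point $x$, draw $y$ from the kernel $T_s(x,\cdot)$. Put $\tilde A=e^{-s}A_{2s}(y)$ and $\Delta_s^2(x)=\E_y|A_s(x)-\tilde A|^2$. Since $\E_y\tilde A=A_{3s}(x)$, Lemma~\ref{lem.poincare} gives
\[
\av{\Delta_s^2}_s\le\av{|A_s-A_{3s}|^2}_s+2s\,\sX(2s).
\]
For $u\in[s,2s]$, let $F_u=A_u-A_{4s-u}$ and $\varphi(u)=\av{|F_u|^2}_u$. Lemma~\ref{lem.ibp}(ii) applies with $h_j=2\partial_jA_u$ and $g=2A_u-F_u$. We have $2F_u\cdot g\le2|A_u|^2$, and \eqref{eq.smooth} gives $|\sum_jm_j\partial_jA_u|^2\le\ell_u|m|^2/(2u)$. Hence
\[
-\varphi'\le\varphi/u+2(\sX+\sE+\sI),\qquad\text{that is,}\qquad-(u\varphi)'\le2u(\sX+\sE+\sI).
\]
As $\varphi(2s)=0$, we get $\varphi(s)\le4\int_s^{2s}(\sX+\sE+\sI)$. Fubini's theorem and \eqref{eq.X} then give
\begin{equation}\label{eq.Delta}
\int\av{\Delta_s^2}_s\frac{ds}s\le C\Big(\int\sQ+qK\Big).
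\end{equation}

\emph{Step 4: the increments control $\sW$.}
Suppose that $U_{jk}$ depends on neither $\eps_j$ nor $\eps_k$. Suppose also that $U-V$ is small at time $s$, for some $V$ with $|V|_\op\le2\ell_s$. Replace $\eps_k$ with $m_k$ and use Lemma~\ref{lem.ibp}(i). Since $|\sum_{j\ne k}m_jm_kV_{jk}|\le4\ell_s|m|^2$, we obtain
\begin{equation}\label{eq.pair}
\Big|\sum_{j\ne k}\av{\eps_j\eps_kU_{jk}}_s\Big|\le C\,\sI(s)+2\av{|\Gamma|\,|V|}_s .
\end{equation}
We use this twice, relying on Lemma~\ref{lem.small} and the identity
\[
(B_t)_{jk}=(A_t^TA_t)_{jk}-\eps_j\Psi_{jk}-\eps_k\Psi_{kj}+\eps_j\eps_k\Theta_{jk} .
\]
First take $U=B_s$ and $V=A_s^TA_s$. Then $|V|\le\sqrt q\,\ell_s$, so $|\sW(s)|\le C\sI(s)+qK/s$. In particular $\int_{s_0}^{2s_0}|\sW|\le CqK$.

Second, take $U=B_s-e^{-2s}T_sB_{2s}$ and $V=A_s^TA_s-\E_y[\tilde A^T\tilde A]$. Because $w_{2s}=T_sw_s$, the sum in \eqref{eq.pair} equals $\sW(s)-\sW(2s)$. We have $\E_y|\tilde A|_\op^2\le T_{3s}D^2\le\ell_s$. Hence $|V|_\op\le2\ell_s$, and
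\[
|V|\le\E_y\big[(|A_s|_\op+|\tilde A|_\op)\,|A_s-\tilde A|\big]\le2\sqrt{\ell_s}\,\Delta_s .
\]
It follows that
\[
|\sW(s)-\sW(2s)|\le C\sI(s)+4\sqrt{\sI(s)}\,\sqrt{\av{\Delta_s^2}_s/s}.
\]
Finally, $\int\sW=2\int(\sW(s)-\sW(2s))\,ds-\int_{s_0}^{2s_0}\sW$. Combining this with \eqref{eq.stress}, \eqref{eq.Delta} and Lemma~\ref{lem.info}, we get
\[
\int\sQ\le CqK+C\sqrt{qK}\,\Big(\int\sQ+qK\Big)^{1/2}.
\]
Since $\int\sQ$ is finite, it is at most $CqK$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.cube}]
Let $q\ge8$, and assume that $a$ is not identically zero. Choose $\Lambda=\max\{D_*,|G|/(Lq)\}$, where $L\ge1$ is fixed below. The constants in the lemmas above do not depend on $\Lambda$.

The function $F_s=T_sG=e^{-s}\eps\cdot a_s$ satisfies the equation of Lemma~\ref{lem.ibp}(ii), with $g=0$ and $h=2e^{-s}(N+1)a_s$. By \eqref{eq.ell}, $|F_s|\le Lq\sqrt{\ell_s}$ and $|a_s|^2\le q\ell_s$. Lemma~\ref{lem.square} therefore gives $\int_0^\infty\av{|h|^2}_s\,ds\le CqK$. By Cauchy--Schwarz and Lemma~\ref{lem.info},
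\[
(Lq)^{2-q}\,\E|G|^q\le\av{G^2}_0\le\int_0^\infty\av{\tfrac12|h|^2+2Lq\sqrt\ell\,|m||h|}_s\,ds\le C_1Lq^2K,
\]
with a numerical constant $C_1\ge1$. Also $K\le\E D_*^q+(Lq)^{-q}\E|G|^q$. Taking $L=2C_1$ gives $\norm G_q\le Lq\norm{D_*}_q$.

By Lemma~\ref{lem.quoted}(a), $\norm{D_*}_q\le C\norm D_q$. It remains to remove $|a|$ from $D$. Where $a\ne0$, flipping $\eps_j$ decreases $|a|$ by at most $2|u\cdot\partial_ja|$, with $u=a/|a|$. The squares of these bounds sum to at most $4|A|_\op^2$. Moreover, $\E|a|^2\le\E|A|^2$ by the Poincar\'e inequality. Lemma~\ref{lem.quoted}(b) thus gives
\[
\norm{\,|a|\,}_q\le\norm{\,|A|_\col}_q+C\sqrt q\norm{\,|A|_\op}_q ,
\]
which completes the case $q\ge8$.

Now let $2\le q<8$. For every real function $f$,
\[
\E[Gf]=\sum_{i\ne j}\E\Big[\big(A_{ij}+(1+N)^{-1}A_{ij}\big)\,\partial_i\partial_jN^{-1}f\Big].
\]
Indeed, a Walsh monomial of degree $k\ge1$ in the $i$th component of $a$ appears for $k$ values of $j$, each time with the factor $(1+1/k)/(k+1)=1/k$. The operator $(1+N)^{-1}=\int_0^\infty e^{-s}T_s\,ds$ is a contraction of $L^q$. H\"older's inequality and Lemma~\ref{lem.quoted}(c) conclude.
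\end{proof}

\subsection{From the cube to product spaces}

We use the two-copy randomisation of \citet{NN26a}. The centring error that it creates is handled here by iteration, so as to preserve the operator norm.

\begin{proof}[Proof of Proposition~\ref{prop.product}]
The norm $[\cdot]_q$ does not increase when rows or columns are multiplied by $0$ or $\pm1$. Write $H(g)=H(g;\D,\D')$. Let $\D^\eps$ have $k$th entry $Z_k$ if $\eps_k=1$, and $Z_k'$ otherwise. For $t\in[0,1]$, put $g_i^t=\prod_{k\ne i}(tI+(1-t)\E_k)\,g_i$.

Given $(\D,\D')$, let $\tilde a$ have components $2\partial_i[g_i(\D^\eps)]$, and let $a=\tilde a-\E_\eps\tilde a$. Then $A_{ij}=\frac12\eps_i\eps_jH_{ij}(g;\D^\eps,\D^{-\eps})$. The variable $G=\eps\cdot a$ is a fixed function of the pair $(\D^\eps,\D^{-\eps})$, which has the law of $(\D,\D')$. At $\eps=(1,\dots,1)$, its conditional expectation given $\D$ is $\sum_i(g_i-g_i^{1/2})$, because $\E_ig_i=0$. Proposition~\ref{prop.cube} and Jensen's inequality give
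\begin{equation}\label{eq.half}
\Big\Vert\sum_i(g_i-g_i^{1/2})\Big\Vert_q\le C\norm{[H(g)]_q}_q .
\end{equation}

Next we show that
\begin{equation}\label{eq.decay}
\norm{[H(g^t)]_q}_q\le4t\norm{[H(g)]_q}_q .
\end{equation}
Construct $\U$ from $\D$ by keeping each entry independently with probability $t$, and otherwise drawing a fresh copy. For $i\ne j$,
\[
H_{ij}(g^t;\D,\D')=4t\,\E\big[\eps_i\eps_jH_{ij}(g;\U,\D^\eps)\,\big|\,\D,\D'\big].
\]
To see this, average over $\eps_i$ and $\eps_j$. Only the term in which both coordinates are replaced survives, and it produces one quarter of the mixed difference over $\{Z_i,Z_i'\}\times\{Z_j,Z_j'\}$. The factor $t$ arises because this difference annihilates the range of $\E_j$.

Let $\U'$ have $k$th entry $Z_k'$ if $Z_k$ was kept, and $\D^\eps_k$ otherwise. Then $(\U,\U')$ has the law of $(\D,\D')$. Wherever $\D_k^\eps\ne\U_k'$, we have $\D_k^\eps=\U_k$. So $H(g;\U,\D^\eps)$ equals $H(g;\U,\U')$ with some rows and columns set to zero. Jensen's inequality proves \eqref{eq.decay}.

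Finally, $(g^t)^{1/2}=g^{t/2}$, and $g_i^t\to\E[g_i\mid Z_i]$ almost surely as $t\to0$. Apply \eqref{eq.half} to $g^t$ for $t=1,\frac12,\frac14,\dots$, and sum using \eqref{eq.decay}.
\end{proof}

\subsection{The case of Ridge regression}

\begin{cor}\label{cor.ridge}
For Ridge regression, let $q\ge8$ and $(1+r)(q+\log n)\le n$. Then
\[
\norm{\Rh-\LP(\D)-\xi_n}_q\le C\norm{\rho^2}_{2q}\,\frac{\sqrt{rq}+q}n .
\]
\end{cor}

Thus, at a given scale $\rho$ of responses and predictions, the term linear in $q$ does not depend on the regularisation. The dimension plays no role.

\begin{proof}
We first bound $\omega$. Let $\Sigma=\sum_kX_kX_k^T$ and $\Sigma'=\sum_kX_k'X_k'^T$. For $t\ge1$, put $V=\Sigma+\Sigma'+t(n-1)\lambda I$ and $B_k=V^{-1/2}(X_k'X_k'^T-X_kX_k^T)V^{-1/2}$. Swapping $Z_k$ and $Z_k'$ changes the sign of $B_k$ and preserves $V$. The $B_k$ act on a space of dimension at most $2n$, and $|\sum_kB_k^2|_\op\le2\theta/t$. By Lemma~\ref{lem.quoted}(d), $\Sigma'-\Sigma\preceq V/3$ outside an event of probability $2ne^{-t/(36\theta)}$. This inequality implies $\omega\le3t$. Hence $\norm\omega_{2q}\le C(1+\theta(q+\log n))\le C$.

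Theorems~\ref{thm.ridge} and~\ref{thm.main} now give the claim with $\Lb$ in place of $\LP(\D)$. To compare the two, let $b'$ be $\A_\lambda(\D)$ or one of the $b_{\tau_i\D}$. Then
\[
(b'-b)^TM(b'-b)\le C\rho^2(1+r)/n .
\]
For $b_{\tau_i\D}$, this follows from \eqref{eq.update}. For $\A_\lambda(\D)$, use $b-\A_\lambda(\D)=\lambda(M+\lambda I)^{-1}b$ and $b^TMb\le\sum_kY_k^2$.

The mean of $(x^T(b'-b))^2$ over $\D'$ is therefore at most $C\omega\rho^2(1+r)/n^2$. By Cauchy--Schwarz, the mean squared errors of $b$ and $b'$ on $\D'$ differ by at most $C\omega\rho^2\sqrt{1+r}/n$. Integrating over $\D'$ gives $|\Lb-\LP(\D)|\le C\,\E[\omega\rho^2\mid\D]\sqrt{1+r}/n$, which suffices.
\end{proof}

\section{Exponential bounds for the Leave-one-Out}\label{sec.pac}

\begin{thm}\label{thm.pac}
For every symmetric algorithm and every $x\ge2$, with probability at least $1-e^{-x}$,
\[
|\Rh-\LP(\D)|\le C\Big(\sqrt{\frac xn}\,\sigma_x+\sqrt x\,\St_x(n-1)+x\,\Op_x+\St_x(n)\Big).
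\]
\end{thm}

For example, suppose that $\St_q\le\gamma$ and $\Op_q\le\gamma/\sqrt d$ for all $q$. Then stability contributes $\gamma\sqrt x$ for all $x\le d$, where the earlier bounds give $\gamma x$.

\begin{thm}\label{thm.pacridge}
For Ridge regression, let $x\ge8$ and $(1+r)(x+\log n)\le n$. Assume either that $|Y|\le\varsigma$, and set $\nu=1$, or that $\norm Y_k\le\varsigma\sqrt k$ for all $k\ge2$, and set $\nu=x+\log n$. Then, with probability at least $1-3e^{-x}$,
\[
|\Rh-\LP(\D)|\le C\varsigma^2\bigg(\sqrt{\frac{(1+r)x}n}+(\nu+r)\,\frac{\sqrt{rx}+x}n\bigg).
\]
\end{thm}

For $r\ge1$ and $\varsigma=1$, Theorems~3 and~4 of \citet{CG16} give bounds of order $r^3\sqrt{x/n}$ and $r^3x^{3/2}/\sqrt n$ in these two cases. Here the term of order $n^{-1/2}$ is $\sqrt{rx/n}$ in both.

\begin{proof}[Proof of Theorem~\ref{thm.pac}]
Markov's inequality gives $\mathbb P(|F|>e\norm F_x)\le e^{-x}$. Apply \eqref{eq.main2} with $q=x$.
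\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.pacridge}]
From $b^TMb\le\sum_kY_k^2$ we get $B_X^2|b|^2\le\theta\sum_kY_k^2$. Since $x\le n$, Bernstein's inequality gives $\norm{n^{-1}\sum_kY_k^2}_{2x}\le C\varsigma^2$. A union bound shows that the largest of the $2n$ squared responses has $L^{2x}$ norm at most $C\varsigma^2\nu$. Hence $\norm{\rho^2}_{2x}\le C\varsigma^2(\nu+r)$. Corollary~\ref{cor.ridge} and Markov's inequality account for the second term.

It remains to bound $\xi_n$. Let $\psi(v)=\E(v^Tb_{\tau_1\D})^2$. Then $\bar c(Z)\le2Y^2+2\psi(X)$ and $\psi(X)\le r\,\E Y^2$. By \eqref{eq.update}, $|e_{\tau_1\D}(Z_1)|\le2|e(Z_1)|$. Also $\sum_ke(Z_k)^2\le\sum_kY_k^2$, so $\E\psi(X)\le10\,\E Y^2$. It follows that $\E\,\bar c(Z)^k\le k!\,(C\varsigma^2)^k(1+r)^{k-1}$ for all integers $k\ge2$. As $(1+r)x\le n$, Bernstein's inequality gives $|\xi_n|\le C\varsigma^2\sqrt{(1+r)x/n}$ with probability at least $1-2e^{-x}$.
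\end{proof}

\section{Perspectives}\label{sec.persp}

Two separate quantities govern the effect of instability on the LoO. The $L^q$ stability sets a Gaussian scale, and the operator stability sets an exponential one.

The column norm was needed only in Lemma~\ref{lem.small}, to absorb errors due to discreteness. This loses nothing against $\St_q$, but we do not know whether the Frobenius norm can replace it in Proposition~\ref{prop.product}. We have not tracked the numerical constants. It would also be useful to evaluate $\Op_q$ for other regularised estimators and for gradient methods.

\appendix
\section{Technical results}\label{sec.app}

\begin{lem}\label{lem.poincare}
For $s>0$ and every Hilbert-valued function $F$ on the cube,
\[
2s|\partial T_sF|^2\le T_s|F|^2-|T_sF|^2\le2s\,T_s|\partial F|^2,\qquad
\sum_k|\partial_kT_sF|^4\le\frac{T_s|F|^4}{2s}.
\]
\end{lem}

\begin{proof}
The first two bounds are the standard local Poincar\'e inequalities. They follow from $T_s|F|^2-|T_sF|^2=2\int_0^sT_u|\partial T_{s-u}F|^2\,du$ and $|\partial T_uF|^2\le T_u|\partial F|^2$.

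For the last, fix $x$ and equip the cube with the measure $T_s(x,\cdot)$. The map $F\mapsto(\partial_kT_sF(x))_k$ has norm at most $(2s)^{-1/2}$ from $L^2$ to $\ell^2$, and at most $1$ from $L^\infty$ to $\ell^\infty$. Apply the Riesz--Thorin theorem.
\end{proof}

\begin{lem}\label{lem.quoted}
The following results are known.
\begin{enumerate}
\item[(a)] \citep{S70} For $p\ge2$, $\norm{\sup_t|T_tF|}_p\le C\norm F_p$.
\item[(b)] \citep[Theorem~15.5]{BLM13} Let $F$ be a real function on the cube, and let $F^{(j)}$ be its value after flipping $\eps_j$. For $q\ge2$,
\[
\norm{(F-\E F)_+}_q\le C\sqrt q\,\Big\Vert\Big(\sum_j(F-F^{(j)})_+^2\Big)^{1/2}\Big\Vert_q .
\]
\item[(c)] \citep{NN26b} Let $N^{-1}$ vanish on constants. For $8/7\le p\le2$,
\[
\Big(\sum_{i\ne j}\norm{\partial_i\partial_jN^{-1}f}_p^p\Big)^{1/p}\le Cn^{2/p-1}\norm f_p .
\]
This is the $L^p$ bound for their operator $T_\Omega$ (see their Section~2.3), on the cube and with equal weights. The constant is made uniform by interpolating between $p=8/7$ and $p=2$.
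\item[(d)] \citep[Theorem~4.1]{T12} For symmetric $d\times d$ matrices $B_k$ and $t>0$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_k\eps_kB_k\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{2|\sum_kB_k^2|_\op}\Big).
\]
\end{enumerate}
\end{lem}

\end{document}
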